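# A PARALLEL PROJECTION METHOD FOR SPLIT EQUILIBRIUM PROBLEMS WITH IDLE PROCESSORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a parallel extragradient-CQ method for bilevel multiple-sets split equilibrium problems when processors may stay idle for arbitrarily long times. The bifunctions are pseudomonotone, Lipschitz-type and jointly weakly continuous, the upper level is strongly monotone and Lipschitz, and each processor receives infinite total weight. In infinite-dimensional Hilbert spaces we prove a dichotomy for all finite-state scheduling protocols with unrestricted dwell times. If a protocol avoids a combinatorial pattern called a trap, one explicit steering rule gives strong convergence for every consistent problem. If it contains a trap, there are a problem and a schedule on which no non-summable steering sequence produces even a feasible weak cluster point. In particular, the method tolerates two idle processors at a time, but in general not three.

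**Keywords.** Bilevel problems; Block-iterative methods; Hybrid steepest descent; Split equilibrium problems; Unrestricted products.

## 1. INTRODUCTION

A split inverse problem [1] couples problems in two real Hilbert spaces $H_1,H_2$ through a bounded linear operator $A:H_1\to H_2$. A basic example is the multiple-sets split feasibility problem [2]. Building on Quy [3], Gibali and Suleiman [4] added equilibrium constraints and an upper level to it. Given nonempty closed convex sets $C_1,\dots,C_N\subset H_1$ and $Q_1,\dots,Q_M\subset H_2$, and bifunctions $f_i:C_i\times C_i\to\mathbb R$, put
$$S_0=\bigcap_{j=1}^M A^{-1}Q_j,\qquad S_i=\{x\in C_i: f_i(x,y)\ge0\ \ \forall y\in C_i\},\qquad \Omega=\bigcap_{i=0}^N S_i .$$
For a strongly monotone mapping $B$, their problem is to
$$\text{find }x^*\in\Omega\ \text{ such that }\ \langle B(x^*),y-x^*\rangle\ge0\quad\forall y\in\Omega. \tag{1.1}$$

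In the method of [4], processor $i$ makes an extragradient step for $f_i$, and the outputs are averaged with weights $\delta_n^i$. A self-adaptive CQ step [5] follows, and then a hybrid steepest descent step [6] with *steering parameter* $\alpha_n$. Norm convergence is proved under the condition
$$\delta_n^i\ge\underline\delta>0\qquad\text{for all } i \text{ and } n. \tag{1.2}$$
Thus every iteration has to wait for every processor.

For block-iterative projections in $\mathbb R^d$, Aharoni and Censor [7] showed that it is enough for the weights to be *fair*:
$$\sum_n\delta_n^i=\infty\qquad\text{for every } i. \tag{1.3}$$
In Hilbert space, results on block versions of hybrid steepest descent usually require each operator to be used within windows of bounded length; see [8] and the references there. Arbitrary orders have been studied mainly without an upper level. Products of projections onto finitely many subspaces converge weakly [9], though not always strongly [10]. For convex sets, weak convergence holds for three sets or under symmetry assumptions; see [11, 12, 13]. Norm convergence can fail for two sets [14].

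A steering sequence fixed in advance cannot cope with arbitrarily long absences, since the upper level drags the iterates away from the neglected constraint. The real question is whether *some* choice of $\alpha_n$, adapted to the schedule, restores convergence. We answer it for every finite-state protocol with unrestricted dwell times.

If the protocol has no *trap* (Definition 2.1), a rule that looks only at past and current weights gives norm convergence for all fair schedules (Theorem 3.1). The same rule works for arbitrary fair weights when at most two of them are below $\underline\delta$ at each step.

If there is a trap and $\dim H_1=\infty$, the lower level can become almost invisible to the method. On a suitable problem and fair schedule, every non-summable steering sequence leads the iterates to within $\varepsilon$ of the zero of $B$, which lies at distance at least $1$ from $\Omega$ (Theorem 3.2).

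Section 2 fixes terminology. Section 3 presents the algorithm and proves the dichotomy. Section 4 applies it to idle processors, networks and metric projections, and Section 5 concludes.

## 2. PRELIMINARIES

We write $\rightharpoonup$ for weak convergence, $t_\pm=\max\{\pm t,0\}$ and $[N]=\{1,\dots,N\}$. A bifunction $f:C\times C\to\mathbb R$ is

- (i) *pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$;
- (ii) *Lipschitz-type* with constants $L_1,L_2>0$ if $f(x,y)+f(y,z)\ge f(x,z)-L_1\|x-y\|^2-L_2\|y-z\|^2$;
- (iii) *jointly weakly continuous* if $x_n\rightharpoonup x$ and $y_n\rightharpoonup y$ imply $f(x_n,y_n)\to f(x,y)$.

A *protocol* $\Gamma$ is a finite directed graph with a loop at every vertex. Each vertex, called a *state*, carries a nonempty *block* $I\subset[N]$ of active processors. An infinite walk is *fair* if each processor occurs in infinitely many of its blocks.

Fix $\underline\delta\in(0,1/N]$. Weights *follow* a walk with blocks $I_0,I_1,\dots$ if $\delta_n^i\ge\underline\delta$ for $i\in I_n$ and $\delta_n^i=0$ otherwise. We write a closed walk as a finite list of states, with an edge from the last state to the first.

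**Definition 2.1.** An infinite walk is *free* if no union of two consecutive blocks contains all later blocks. A *trap* is a pair $(T,R)$ of closed walks with the same first state such that

- (a) every processor occurs in $T$;
- (b) some processor does not occur in $R$;
- (c) the walk $TRRR\cdots$ is free.

We use three known lemmas.

**Lemma 2.1** ([15]; see also [4, Lemma 3.1]). *Let $C$ be closed and convex, and let $f$ satisfy (i)–(iii), with $f(x,x)=0$ and $f(x,\cdot)$ convex. Then the solution set $S$ of the equilibrium problem is closed and convex. For $p\in C$ and $\rho>0$, let*
$$y=\operatorname*{argmin}_{v\in C}\Big\{f(p,v)+\tfrac1{2\rho}\|v-p\|^2\Big\},\qquad z=\operatorname*{argmin}_{v\in C}\Big\{f(y,v)+\tfrac1{2\rho}\|v-p\|^2\Big\}. \tag{2.1}$$
*Then $\rho(f(p,v)-f(p,y))\ge\langle y-p,y-v\rangle$ for $v\in C$. For $q\in S$,*
$$\|z-q\|^2\le\|p-q\|^2-(1-2\rho L_1)\|p-y\|^2-(1-2\rho L_2)\|y-z\|^2 .$$

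**Lemma 2.2** ([6]; see also [4, Lemma 2.1]). *Let $B$ be $\kappa$-strongly monotone and $L$-Lipschitz. Let $0<\mu<2\kappa/L^2$ and $\tau=1-\sqrt{1-\mu(2\kappa-\mu L^2)}$. If $0\le\alpha\le1-\beta$, then $(1-\beta)\mathrm{Id}-\alpha\mu B$ is $(1-\beta-\alpha\tau)$-Lipschitz.*

**Lemma 2.3** ([16]). *Let $s_k,D_k\ge0$, let $t_k\in(0,1)$ with $\sum t_k=\infty$, and let $\epsilon_k\to0$. Suppose that*
$$s_{k+1}\le(1-t_k)s_k+t_k\theta_k,\qquad s_{k+1}\le s_k-D_k+\epsilon_k ,$$
*and that $\limsup\theta_k\le0$ along every subsequence on which $D_k\to0$. Then $s_k\to0$.*

## 3. MAIN RESULTS

**Assumption 3.1.**

- (A1) $B:H_1\to H_1$ is $\kappa$-strongly monotone and $L$-Lipschitz.
- (A2) Each $f_i$ satisfies (i)–(iii), with constants $L_1,L_2$.
- (A3) $f_i(x,x)=0$ and $f_i(x,\cdot)$ is convex for $x\in C_i$.
- (A4) $\Omega\ne\emptyset$.

Under these conditions (1.1) has a unique solution $x^*$.

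**Remark 3.1.** Throughout, the parameters satisfy:

- (B1) $\delta_n^i\ge0$, $\sum_i\delta_n^i=1$, and (1.3) holds;
- (B2) $\rho_n^i\in[\underline\rho,\bar\rho]\subset(0,\min\{\frac1{2L_1},\frac1{2L_2}\})$ and $\sigma_n\in[\underline\sigma,\bar\sigma]\subset(0,4)$;
- (B3) $0\le\beta_n\le\bar\beta<1$, $0\le\alpha_n\le1-\beta_n$ and $0<\mu<2\kappa/L^2$.

**Algorithm 3.1.** Choose $x_0\in H_1$ and put $F(z)=\frac12\sum_j\|Az-P_{Q_j}Az\|^2$.

**Step 1:** For each $i$ with $\delta_n^i>0$, let $p_n^i=P_{C_i}x_n$. Compute $y_n^i,z_n^i$ by (2.1) with $(f,C,p,\rho)=(f_i,C_i,p_n^i,\rho_n^i)$. Set $\bar z_n=\sum_i\delta_n^iz_n^i$.

**Step 2:** Set $u_n=\bar z_n-\sigma_n\dfrac{F(\bar z_n)}{\|\nabla F(\bar z_n)\|^2}\nabla F(\bar z_n)$, or $u_n=\bar z_n$ if $\nabla F(\bar z_n)=0$.

**Step 3:** Set $x_{n+1}=\beta_nx_n+(1-\beta_n)u_n-\alpha_n\mu B(u_n)$.

This is the method of [4], with projections onto the individual sets in place of projections onto their intersections. The two iterations coincide on the problems constructed in Theorem 3.2.

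**Steering rule.** Fix $a_k\in(0,1-\bar\beta]$, $k\ge1$, with $a_k\to0$ and $\sum a_k=\infty$. Time is divided into *epochs* $k=1,2,\dots$, and each epoch begins a new *round*. At step $n$ of epoch $k$, apply the first case that holds.

1. If $\delta_{n-1}^i+\delta_n^i\ge\underline\delta$ for all $i$, call the step *full*, set $\alpha_n=a_k$ and end the epoch. The term $\delta_{n-1}^i$ is omitted at the first step of an epoch.
2. If every processor has received total weight at least $\underline\delta$ in the current round, set $\alpha_n=a_k/k$. The round is now *completed*, and a new one begins at step $n+1$. The epoch ends if this was its $k$-th round.
3. Otherwise set $\alpha_n=0$.

By (1.3), every epoch is finite. Under (1.2) every step is full, so $\alpha_n=a_{n+1}$.

### 3.1. Convergence

Put $E_n=\|x_n-x^*\|^2$, $h(x)=\langle B(x^*),x^*-x\rangle$ and $\delta_n^0=1$. Note that $h\le0$ on $\Omega$.

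**Lemma 3.1.** *The sequences $\{x_n\}$ and $\{u_n\}$ are bounded. There are numbers $d_n,r_n^i\ge0$, vectors $\Delta_n^i$ $(0\le i\le N)$ and a constant $C$ such that:*

- (a) *$x_{n+1}=x_n+\sum_i\Delta_n^i-\alpha_n\mu B(u_n)$, where $\|\Delta_n^i\|\le\delta_n^ir_n^i$ and $\delta_n^i(r_n^i)^2\le Cd_n$;*
- (b) *$2\langle\Delta_n^i,q-x^*\rangle\ge-d_n$ for all $q\in S_i$;*
- (c) *$E_{n+1}\le(1-2\kappa\mu\alpha_n)E_n-d_n+2\mu\alpha_nh(x_n)+C\alpha_n(\alpha_n+\sqrt{d_n})$;*
- (d) *if, along a subsequence, $x_n\rightharpoonup w$, $d_n\to0$, $\delta_n^i>0$ and $r_n^i\to0$, then $w\in S_i$.*

*Proof.* Let $r_n^0=\|u_n-\bar z_n\|$. For $i\ge1$ let
$$r_n^i=\|x_n-p_n^i\|+\|p_n^i-y_n^i\|+\|y_n^i-z_n^i\|,$$
and set all quantities belonging to zero weights equal to zero.

Firm nonexpansiveness of $\mathrm{Id}-P_{Q_j}$ gives $\langle\nabla F(z),z-q\rangle\ge2F(z)$ for $q\in S_0$. Together with Lemma 2.1, this yields $c>0$ such that
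$$\begin{aligned}\|z_n^i-q\|^2&\le\|x_n-q\|^2-c(r_n^i)^2&&(q\in S_i),\\ \|u_n-q\|^2&\le\|\bar z_n-q\|^2-c(r_n^0)^2&&(q\in S_0).\end{aligned} \tag{3.1}$$
Hence $\|u_n-x^*\|\le\|x_n-x^*\|$. By Lemma 2.2,
$$\|x_{n+1}-x^*\|\le(1-\tau\alpha_n)\|x_n-x^*\|+\alpha_n\mu\|B(x^*)\|,$$
which gives boundedness.

Define
$$\begin{aligned}\Delta_n^i&=(1-\beta_n)\delta_n^i(z_n^i-x_n),& d_n^i&=(1-\beta_n)\delta_n^i\big(E_n-\|z_n^i-x^*\|^2\big),\\ \Delta_n^0&=(1-\beta_n)(u_n-\bar z_n),& d_n^0&=(1-\beta_n)\big(\|\bar z_n-x^*\|^2-\|u_n-x^*\|^2\big),\end{aligned}$$
and $d_n=\sum_{i=0}^Nd_n^i$. Taking $q=x^*$ in (3.1) gives (a). Expanding (3.1) around $x^*$ gives $2\langle\Delta_n^i,q-x^*\rangle\ge-d_n^i$, and hence (b).

By convexity, $\|\beta_nx_n+(1-\beta_n)u_n-x^*\|^2\le E_n-d_n$. Also $\|u_n-x_n\|=O(\sqrt{d_n})$ and $\langle B(x_n),x_n-x^*\rangle\ge\kappa E_n-h(x_n)$. Expanding the square in Step 3 now gives (c).

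For (d) with $i\ge1$, we have $p_n^i,y_n^i\rightharpoonup w\in C_i$. The first inequality of Lemma 2.1 gives $f_i(w,v)\ge0$ in the limit. For $i=0$, the bound $\|\nabla F\|^2\le2M\|A\|^2F$ shows that $F(\bar z_n)=O((r_n^0)^2)$. Since $\bar z_n\rightharpoonup w$ and $F$ is weakly lower semicontinuous, $F(w)=0$. $\square$

Call a sequence of time intervals *quiet* if the sums of $d_n+\alpha_n$ over them tend to zero. On such intervals $\|x_{n+1}-x_n\|\to0$ uniformly. Below, times are chosen in each interval of a quiet sequence, and limits are taken along that sequence. We pass to subsequences freely, so that finitely many iterates converge weakly and all finite data are constant.

Part (b) of the next lemma adapts an argument used for unrestricted products in [12, 13].

**Lemma 3.2.** *Let $[s,t]$ run through a quiet sequence of intervals.*

- (a) *If $\sum_{n=s}^t\delta_n^i$ is bounded away from zero, there are times $n\in[s,t]$ such that all weak cluster points of $x_n$ lie in $S_i$.*
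- (b) *Let $x_s\rightharpoonup w$ and $x_t\rightharpoonup w'$. Suppose that for each $i\in[N]$ either $w\in S_i$ or $\sum_{s\le n<t}\delta_n^i$ is bounded. Then*
$$\|w'-w\|^2\le\|w'-x^*\|^2-\|w-x^*\|^2. \tag{3.2}$$

*Proof.* (a) Among the times with $\delta_n^i>0$, choose one that minimizes $r_n^i$. Then apply Lemma 3.1(a) and (d).

(b) Lemma 3.1(d) gives $w\in S_0$. If $w\in S_i$, then $\liminf\sum_{s\le n<t}\langle\Delta_n^i,w-x^*\rangle\ge0$ by Lemma 3.1(b). For the remaining $i$,
$$\sum_{s\le n<t}\|\Delta_n^i\|\le\Big(\sum_{s\le n<t}\delta_n^i\Big)^{1/2}\Big(C\sum_{s\le n<t} d_n\Big)^{1/2}\to0 .$$
Therefore $\langle w'-w,w-x^*\rangle\ge0$, which is (3.2). $\square$

We consider two conditions on the weights:

- (W1) they follow a walk in a protocol that has no trap;
- (W2) at each step, at most two of them are smaller than $\underline\delta$.

**Lemma 3.3.** *Assume (W1) or (W2). There is a constant $K$ such that, in each epoch, all but at most $K$ completed rounds can be declared regular, with the following properties. A regular round has a predecessor in its epoch. If one regular round $(s,t]$ is chosen in each epoch of a quiet sequence of epochs, and $x_s\rightharpoonup w$, $x_t\rightharpoonup w'$, then*
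$$\max_{0\le i\le N}\operatorname{dist}(w',S_i)^2\le K\big(\|w'-x^*\|^2-\|w-x^*\|^2\big). \tag{3.3}$$

*Proof.* We always have $w'\in S_0$. By the Cauchy–Schwarz inequality, it suffices to find for each $i\ge1$ a chain from $w$ to $w'$ of uniformly bounded length that meets $S_i$ and whose consecutive members satisfy (3.2).

**CASE 1: (W2).** Declare regular every completed round with a predecessor in its epoch. Some processor $i_0$ has total weight less than $\underline\delta$ on $(s,t)$. We claim that the weak limits at any times $s<n<n'\le t$ are joined by a chain with at most two links.

At step $n$, all weights except those of $i_0$ and at most one other processor $j$ are at least $\underline\delta$. So the limit of $x_n$ lies in $S_i$ for $i\ne i_0,j$. Lemma 3.2(b) gives a single link if there is no such $j$, if the limit lies in $S_j$, or if $j$ has total weight less than $\underline\delta$ on $[n,n')$.

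Otherwise, apply Lemma 3.2(a) to the shortest interval $[n,\bar n]$ on which $j$ has total weight at least $\underline\delta$. This gives $n''\in(n,\bar n]$ with limit in $S_j$. At step $n''-1$, both $i_0$ and $j$ have weights below $\underline\delta$, so no other processor does. Hence the limit of $x_{n''}$ lies in every $S_i$ with $i\ne i_0$. Lemma 3.2(b) applies to $[n,n'']$ and to $[n'',n']$, which proves the claim.

For a given $i$, Lemma 3.2(a) provides $n\in(s,t]$ with limit in $S_i$. Apply the claim from $s+1$ to $n$ and from $n$ to $t$.

**CASE 2: (W1).** Put $J_n=I_{n-1}\cup I_n$. Obtain $\Gamma'$ from $\Gamma$ by deleting the edges whose two blocks cover $[N]$. The completed rounds of an epoch contain no full step, so they form a walk in $\Gamma'$.

Declare a completed round regular if it has a predecessor in its epoch and both rounds lie in one strongly connected component of $\Gamma'$. A walk changes component fewer than $|\Gamma|$ times. Hence at most $2|\Gamma|+1$ completed rounds of an epoch are not regular.

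Let $(s,t]$ be regular, with predecessor $(s',s]$. For $n<n'$, write $n\to n'$ if $I_n,\dots,I_{n'-1}\subset J_n$. Always $n\to n+1$. Put $n_0=s$ and
$$n_{l+1}=\max\{n'\le t:\ n\to n'\text{ for some }n\in[s,n_l]\}.$$
These times increase strictly until $n_{l^*}=t$. By induction, each time in $[s,n_l]$ is reached from $s$ by at most $l$ arrows. We show that $l^*$ is bounded in terms of $\Gamma$.

Colour each pair $1\le l<l'\le l^*$ by the state at time $n_l$ together with the set $\bigcup_{n_l\le n<n_{l'}}I_n$. If $l^*$ exceeds a constant depending only on $\Gamma$, Ramsey's theorem gives a monochromatic set $l_1<l_2<l_3<l_4$. Let $U$ be the common union, $a=n_{l_1}$ and $b=n_{l_2}$.

The steps $a,\dots,b-1$ form a closed walk $R$ whose blocks have union $U$. Since $[a,b)\subset(s,t)$, we have $U\ne[N]$. Let $T$ go within $\Gamma'$ from the state at time $a$ to the state at time $s'+1$, and then follow the given walk up to time $a-1$. Every processor occurs in $T$.

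We check that $TRR\cdots$ is free.

- A pair on the connecting path does not cover $[N]$, whereas the round $(s',s]$ does.
- For $s'+1<n<s$, the set $J_n$ misses a processor of $I_s$.
- Let $s\le n\le b$. If $J_n$ contained all later blocks of $TRR\cdots$, it would contain $U$ and we would have $n\to n_{l_4}$. This would give $n_{l_2+1}\ge n_{l_4}$, which is false.

All remaining pairs repeat those with $a<n\le b$. Thus $(T,R)$ is a trap, a contradiction.

So a bounded number of arrows leads from $s$ to $t$. At each time $n$ of this chain, the limit of $x_n$ lies in $S_i$ for all $i\in J_n$. Hence Lemma 3.2(b) applies to each arrow. These sets $J_n$ cover $[N]$, because they contain all blocks of the round. $\square$

**Theorem 3.1.** *Let Assumption 3.1 and (B1)–(B3) hold, and let the weights satisfy (W1) or (W2).*

- (i) *With the steering rule, $x_n\to x^*$ in norm.*
- (ii) *With $\alpha_n\equiv0$, the sequence $\{x_n\}$ has a weak cluster point in $\Omega$.*

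*Proof.* Let $E=\sup_nE_n$.

(i) Let $A_k$ and $D_k$ be the sums of $\alpha_n$ and $d_n$ over epoch $k$, and let $s_k$ be the value of $E_n$ at its start. Then $a_k\le A_k\le2a_k$. For large $k$, iterating Lemma 3.1(c) gives
$$s_{k+1}\le s_k-D_k+O(A_k),$$
$$s_{k+1}\le(1-\kappa\mu A_k)s_k+A_k\big(2\mu\bar h_k+CA_k+C\sqrt{D_k}\big),$$
where $\bar h_k=A_k^{-1}\sum\alpha_nh(x_n)_+$, summed over the epoch. By Lemma 2.3, it suffices to prove that $\bar h_k\to0$ along each quiet sequence of epochs.

By Lemma 3.1, weak limits at full steps lie in $\Omega$. The contribution of these steps to $\bar h_k$ therefore tends to zero. If $\bar h_k\not\to0$, there is thus $\varepsilon>0$ such that, along a subsequence, at least $\varepsilon k$ completed rounds of epoch $k$ end at a time $t$ with $h(x_t)\ge\varepsilon$. Call these rounds bad.

By weak compactness, there is $\eta>0$ such that
$$\|w-x^*\|^2\le E\ \text{ and }\ h(w)\ge\varepsilon\quad\Longrightarrow\quad\max_i\operatorname{dist}(w,S_i)\ge\eta .$$

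Fix $m$, and divide the completed rounds of the epoch into groups of $m$ consecutive rounds. Discard the incomplete group and the groups containing a round that is not regular. This removes at most $(K+1)m$ rounds. For large $k$, some remaining group has at least $\varepsilon m/2$ bad rounds.

Pass to weak limits at the $m+1$ endpoints of this group, and add the inequalities (3.3). The right sides telescope, so $\varepsilon m\eta^2/2\le KE$. This is false for large $m$.

(ii) Use the same epochs. Lemma 3.1(c) gives $\sum d_n<\infty$, so they form a quiet sequence. If there are infinitely many full steps, we are done.

Otherwise epoch $k$ has $k$ completed rounds for all large $k$. For each $m$, the same telescoping gives a weak cluster point $w^m$ with $\max_i\operatorname{dist}(w^m,S_i)^2\le KE/m$. Any weak cluster point of $\{w^m\}$ lies in $\Omega$. It is also a weak cluster point of $\{x_n\}$, since the weak topology is metrizable on bounded subsets of $\overline{\operatorname{span}}\{x_n\}$. $\square$

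### 3.2. Failure in the presence of a trap

Fix a trap $(T,R)$. We work in $\ell^2$. A *fresh* vector is a previously unused member of an orthonormal basis, which is divided beforehand into infinitely many infinite parts.

Replace each visit of $TRR\cdots$ to a state with block $I$ by $|I|$ steps at that state, labelled by the distinct elements of $I$. This gives blocks $I_k$ and labels $c_k\in I_k$ for $k\ge0$. Let $n_T$ and $p$ be the expanded lengths of $T$ and $R$. Let step $-1$ be a copy of the last step of $R$, and put $J_j=I_{j-1}\cup I_j$ for $j\ge0$.

By freeness,
$$\lambda(j)=\min\{k\ge j:c_k\notin J_j\}$$
is finite for every $j$. Choose $n_0\equiv n_T\pmod p$ with $n_0>\lambda(j)$ for all $j\le n_T$.

**Lemma 3.4.** *There are a bounded sequence $\{w_j\}_{j\ge0}$, indices $n_0<n_1<n_2<\cdots$ congruent modulo $p$, and vectors $\zeta_i^m$ $(m\ge1,\ 0\le i<p)$ such that:*

- (a) *$\langle w_{k+1}-w_k,w_j\rangle\ge0$ if $c_k\in J_j$, and also if $j=n_m>k$;*
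- (b) *$\|w_i\|\ge1$ and $\langle w_i,w_j\rangle\ge0$ for $i\le n_T$ and all $j$;*
- (c) *$\sum_i\zeta_i^m=-w_{n_m}$ and $\langle\zeta_i^m,w_{n_m}\rangle\le0$, and $\langle\zeta_i^m,w_j\rangle=0$ if $c_{n_0+i}\in J_j$;*
- (d) *for $m<m'$, each $\zeta_i^{m'}$ is orthogonal to $w_0,\dots,w_{n_m}$ and to $\zeta_0^m,\dots,\zeta_{p-1}^m$.*

*Proof.* Call a finite nonnegative sequence *ascending* if any two consecutive terms are either both zero or strictly increasing.

*Step 1: the initial part.* With fresh $e_0,\dots,e_{n_0}$ and $\Lambda=n_0+2$, set
$$w_j=\Lambda^j\sum_{i:\ i\le j\le\lambda(i)}e_i\qquad(0\le j\le n_0).$$
These vectors are linearly independent. We have $\langle w_k,w_j\rangle=\Lambda^{k+j}\chi(k,j)$, where $\chi(k,j)<\Lambda$ counts the intervals $[i,\lambda(i)]$ containing both $k$ and $j$.

To prove (a) for these vectors, it suffices to show that $\chi(k,j)>0$ and $c_k\in J_j$ imply $\chi(k+1,j)>0$. The only nontrivial case is $i\le j\le k=\lambda(i)$.

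In that case $c_k\in I_{j'}$ for some $j'\in\{j-1,j\}$. Since $c_k\notin J_i$, the visit containing step $j'$ begins after $i$. This visit has a step labelled $c_k$, whose index is at least $\lambda(i)=k$. Hence the steps $j',\dots,k$ all belong to it. Therefore $\lambda(j)>k$, and $[j,\lambda(j)]$ contains both $j$ and $k+1$.

Moreover, $j\mapsto\langle w_{n_0},w_j\rangle$ is ascending and vanishes for $j\le n_T$.

For $j>n_T$, freeness allows us to choose $\iota(j)\in\{0,\dots,p-1\}$ with $c_{n_0+\iota(j)}\notin J_j$. Put $\iota(j)=0$ for $j\le n_T$.

*Step 2: a skeleton.* We use Hundal's curve [14]. Let $e_0'=w_{n_0}/\|w_{n_0}\|$, take fresh $e_1',e_2',\dots$, and put
$$\psi(i\pi/2+t)=e_i'\cos t+e_{i+1}'\sin t\qquad(i\ge0,\ 0\le t\le\pi/2).$$
Starting from $t_0=0$ and $\varrho_0=\|w_{n_0}\|$, let
$$t_{a+1}=t_a+\frac1{a+2},\qquad \varrho_{a+1}=\varrho_a\Big/\cos^2\frac1{a+2}.$$
Set $g_0=w_{n_0}$ and $g_a=\varrho_a\psi(t_a)+\eta_ae_a''$ for $a\ge1$, with fresh $e_a''$.

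Since $\langle\psi(t_a),\psi(t_{a+1})\rangle\ge\cos\frac1{a+2}$, we can choose $\eta_a\in(0,1)$ so small that
$$\langle g_{a+1}-g_a,g_a\rangle>0\qquad(a\ge0). \tag{3.4}$$
The sequence $\{g_a\}$ is bounded.

For each $b$, the sequence $a\mapsto\langle g_a,g_b\rangle$, $0\le a\le b$, is ascending. If $t_b\in[i\pi/2,(i+1)\pi/2)$, it vanishes exactly when $t_a\le(i-1)\pi/2$. Its zero set therefore grows with $b$, and eventually contains any given $a$.

Let $Y_a=\overline{\operatorname{span}}\{g_b:b\ge a\}$. Then $g_a\notin Y_{a+1}$. Indeed, the finite combination $g_a-\sum_{b>a}\langle g_a,g_b\rangle e_b''/\eta_b$ is orthogonal to $Y_{a+1}$, but not to $g_a$.

*Step 3: joining $g_a$ to $g_{a+1}$.* Suppose that $w_0,\dots,w_n=g_a$ have been constructed, with $n\equiv n_0\pmod p$. Finitely many vectors may have been *stored* in Step 4 below. We maintain three properties:

- stored vectors are orthogonal to $Y_a$;
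- the stored vectors and $w_0,\dots,w_{n-1}$ are linearly independent modulo $Y_a$;
- for $a'<a$, the vectors $w_j$ from $g_{a'}$ to $g_{a'+1}$ differ from equally spaced points of that segment by vectors orthogonal to $Y_{a'}$.

By the second property, a vector in $Y_a^\perp$ can be given arbitrary inner products with the listed vectors. Its norm can be kept below a constant times the largest absolute value prescribed.

Put $\pi_j^0=\langle g_a,w_j\rangle$ and $\pi_j^1=\langle g_{a+1},w_j\rangle$ for $j\le n$. By Steps 1 and 2 and the third property, both sequences are ascending, and $\pi_j^0=0$ implies $\pi_j^1=0$.

Take a large integer $\ell$. For $0\le l\le p\ell$ and $j<n$, let
$$q_j(l)=\#\{0\le k<l: k\equiv\iota(j)\ (\mathrm{mod}\ p)\},\qquad \ell_j=\ell-n+j,$$
$$\pi_j(l)=\pi_j^1+(\pi_j^0-\pi_j^1)\Big(1-\frac{q_j(l)}{\ell_j}\Big)_+ .$$
Uniformly in $l$, this differs by $O(1/\ell)$ from the linear interpolation between $\pi_j^0$ and $\pi_j^1$. We can therefore define
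$$w_{n+l}=g_a+\frac l{p\ell}(g_{a+1}-g_a)+o_l,\qquad o_0=o_{p\ell}=0,\qquad \|o_l\|=O(1/\ell),$$
so that $\langle w_{n+l},w_j\rangle=\pi_j(l)$ for $j<n$, and $o_l$ is orthogonal to $Y_a$ and to the stored vectors.

For $0<l<p\ell$, we include in $o_l$ its own fresh vector divided by $\ell$. Together with $g_a\notin Y_{a+1}$, this preserves the three properties. We take $\ell$ so large that $\|o_l\|\le1$.

We now verify the first part of (a), for large $\ell$.

*Old edges and new vertices.* Put $\pi_n(l)=\langle w_{n+l},g_a\rangle$. We show that $\pi_j(l)\le\pi_{j+1}(l)$ for all $j<n$.

If $\pi_j^1<\pi_{j+1}^1$, then also $\pi_j^0<\pi_{j+1}^0$. These fixed gaps absorb the error $O(1/\ell)$.

Otherwise $\pi_j^1=\pi_{j+1}^1=0$, and $j+1<n$ by (3.4). Since $q_{j+1}(l)\le q_j(l)+1$,
$$(\ell_j-q_j(l))_+\le(\ell_{j+1}-q_{j+1}(l))_+ .$$
Also $\pi_j^0/\ell_j\le\pi_{j+1}^0/\ell_{j+1}$ for large $\ell$. Multiplying the two inequalities gives the claim.

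*New edges and old vertices $j<n$.* If $j\le n_T$, then $\pi_j\equiv0$. Otherwise $\pi_j$ changes only on edges labelled $c_{n_0+\iota(j)}$, and this label is not in $J_j$.

*New edges and the vertices $w_n,\dots,w_{n+p\ell}$.* By (3.4), these inner products are at least $c/\ell-O(1/\ell^2)$ for some $c>0$.

This proves the first part of (a), and also (b). The second part of (a) holds whenever $w_j$ is one of the vectors $g_a$, because $\pi^0$ is ascending.

*Step 4: the vectors $\zeta_i^m$.* Choose $0<b_1<b_2<\cdots$ such that $g_b\perp g_{b_m}$ for all $b\ge b_{m+1}$. Define $n_m$ by $w_{n_m}=g_{b_m}$. By Step 3, every $w_j$ with $j\ge n_{m+1}$ is orthogonal to $w_0,\dots,w_{n_m}$.

When the construction reaches $w_{n_{m+1}}$, choose $\zeta_1^m,\dots,\zeta_{p-1}^m$ orthogonal to $Y_{b_{m+1}}$ and to the stored vectors, such that
$$\langle\zeta_i^m,w_j\rangle=\begin{cases}-\langle w_{n_m},w_j\rangle,&\iota(j)=i,\\0,&\iota(j)\ne i,\end{cases} \tag{3.5}$$
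for $j<n_{m+1}$. Add a different fresh vector to each of them, and store them. The three properties are preserved.

For $j\ge n_{m+1}$, both sides of (3.5) vanish. The vector $\zeta_0^m=-w_{n_m}-\sum_{i\ge1}\zeta_i^m$ satisfies (3.5) as well. Since $w_{n_m}\perp w_j$ for $j\le n_T$, this gives (c). Part (d) follows from (3.5) and the orthogonality relations just listed. $\square$

Next we turn these vectors into an orbit of projections onto half-spaces.

**Lemma 3.5.** *There are a bounded sequence $\{\xi_t\}$ with $\nu_t=\xi_{t+1}-\xi_t\ne0$, a fair walk in $\Gamma$ with blocks $I(t)$, labels $c(t)\in I(t)$, a processor $i_0$ and a vector $\bar w$ such that:*

- (a) *$\langle\nu_t,\xi_{t+1}\rangle=0$;*
- (b) *$\langle\nu_s,\xi\rangle\ge0$ for $\xi\in[\xi_t,\xi_{t+1}]$, whenever $s<t$ and $c(s)\in I(t)$;*
- (c) *$\langle\bar w,\xi\rangle\ge1$ for $\xi\in[\xi_t,\xi_{t+1}]$, whenever $i_0\in I(t)$;*
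- (d) *if $\langle\nu_t,q\rangle\ge0$ for all $t$, then $\langle\bar w,q\rangle=0$.*

*Proof.* *Step 1: a recurrent polygon.* For each $m$ we form a closed polygon. It starts with the vertices $0,w_0,\dots,w_{n_m}$. It then returns to $0$ along the edges $\zeta_0^m/\ell,\dots,\zeta_{p-1}^m/\ell$, repeated $\ell$ times, where $\ell$ is large and depends on $m$. Its edges carry the states and labels of steps $-1,0,1,\dots$. Traversing these polygons in succession gives a fair walk in $\Gamma$.

Say that an edge *tests* its own terminal vertex, and both endpoints of each later edge whose block contains its label. We want every edge to have a nonnegative inner product with each vertex that it tests. By Lemma 3.4, this holds for vertices of later polygons.

Within polygon $m$, define the *defect* of an edge as the largest negative part of these inner products. The vertices of the return path have the form $\theta w_{n_m}+O(1/\ell)$, with $\theta\in[0,1]$. By Lemma 3.4(a) and (b), each of the first $n_m+1$ edges has defect $O(1/\ell)$. By Lemma 3.4(c), the other edges have total defect at most $\|w_{n_m}\|^2+O(1/\ell)$. For large $\ell$, the total defect is therefore bounded independently of $m$.

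Now add a fresh coordinate to polygon $m$. The first edge raises it from $0$ by one plus the defect of that edge. Each further edge raises it by its defect, except the last, which returns it to $0$.

This coordinate is at least $1$ at all vertices other than the initial and final ones, which are $0$. Within its own polygon, the last edge tests only $0$. Thus all defects disappear.

We obtain a bounded infinite polygon $v_0,v_1,\dots$ with
$$\langle v_{k+1}-v_k,v\rangle\ge0\quad\text{for every vertex $v$ tested by edge $k$.} \tag{3.6}$$
Its weak cluster points include $0$ and every $w_j$.

Let $i_0$ be a processor absent from $R$, and let $\bar w=\sum_{j\le n_T}w_j$. By Lemma 3.4(b), $\langle\bar w,\cdot\rangle\ge1$ on each edge whose block contains $i_0$.

*Step 2: refinement.* Let $V=1+\sup\|v_k\|$, and take fresh $h_0,h_1,\dots$. Start at a point $v_0+\varrho h_0$, $\varrho>0$, of squared norm $2V^2+2$. We pass from $v_k+\varrho h_k$ to a point $v_{k+1}+\varrho'h_{k+1}$ in two phases. Both carry the state and label of edge $k$, and both have $\ell$ steps, where $\ell$ depends on $k$.

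Each step will satisfy (a), so it lowers the squared norm by its own squared length. The loss on edge $k$ will be $O(1/\ell)$. We choose the numbers $\ell$ so that the total loss is below $1$. The component in the span of the $h_k$ then always has norm greater than $V$.

In the first phase, the points are
$$v_k+\frac l\ell(v_{k+1}-v_k)+\varrho_lh_k,\qquad 0\le l\le\ell .$$
Condition (a) is a quadratic equation for $\varrho_{l+1}$, and we take the root near $\varrho_l$. As $\varrho_{l+1}>V$, the equation gives
$$|\varrho_{l+1}-\varrho_l|\le\|v_{k+1}-v_k\|/\ell .$$
Any two steps of this phase therefore have a nonnegative inner product. With (a), this gives (b) within the phase. We omit zero steps.

In the second phase, keep $v_{k+1}$ fixed. Project the remaining component successively onto the rays through
$$h_k\cos\frac{l\pi}{2\ell}+h_{k+1}\sin\frac{l\pi}{2\ell},\qquad 1\le l\le\ell .$$
These steps satisfy (a), and they satisfy (b) within the phase. They also satisfy (b) at all points of later edges, since those points have zero $h_k$-coordinate and nonnegative $h_{k+1}$-coordinate.

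It remains to test the first-phase steps at later points. On the second phase, the inner product is an affine function of the $h_k$-coordinate, which ranges over $[0,\varrho_\ell]$. It is nonnegative at $\varrho_\ell$ by the above, and at $0$ by (3.6). On later edges, (3.6) applies directly. This proves (b), and (c) is inherited from the polygon.

For $q$ as in (d), the sequence $\langle\xi_t,q\rangle$ is nondecreasing and bounded. Hence all weak cluster points of $\{\xi_t\}$ have the same inner product with $q$. They include $0$ and every $w_j$, which proves (d). $\square$

The next proof activates the half-spaces one at a time by separating their scales, as in the constructions of [10, 14].

**Theorem 3.2.** *Let $\dim H_1=\infty$, and let $\Gamma$ have a trap. Let $B$ satisfy (A1), and let $z$ be its zero. Fix $\varepsilon>0$, $\mu$, $\underline\delta$ and the bounds in (B2)–(B3). Then there are smooth convex functions $\varphi_1,\dots,\varphi_N$ and a fair walk in $\Gamma$ with the following properties.*

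- (i) *The data $C_i=H_1$, $Q_j=H_2$ and $f_i(x,y)=\varphi_i(y)-\varphi_i(x)$ satisfy Assumption 3.1, and $\operatorname{dist}(z,\Omega)\ge1$.*
- (ii) *For all weights following this walk, all parameters satisfying (B1)–(B3) and all $x_0$, Algorithm 3.1 satisfies*
$$\|x_n-z\|\le\varepsilon+\|x_0-z\|\prod_{k<n}(1-\tau\alpha_k)\qquad(n\ge0). \tag{3.7}$$

*Proof.* Embed the objects of Lemma 3.5 in $H_1$, orthogonally to a unit vector $e$. After a translation, assume that $z=e$. Fix a small $\eta\in(0,\frac12)$. Scale the $\xi_t$ so that $\|\xi_t\|\le\eta$, and scale $\bar w$ inversely. Put $X_t=e+\xi_t$.

Introduce one more index $*$, with $\nu_*=\bar w-e$, $c(*)=i_0$ and $\epsilon_*=1$. Define
$$\varphi_i(x)=\frac12\sum_{t:\ c(t)=i}\epsilon_t\langle\nu_t,x\rangle_-^2, \tag{3.8}$$
where $\epsilon_0=1$ and the numbers $0<\epsilon_{t+1}\le\epsilon_t/2$ are chosen below.

The series converges uniformly on bounded sets. So $\varphi_i$ is convex and weakly sequentially continuous, and it has a Lipschitz gradient. Conditions (A2) and (A3) follow, with any $L_1,L_2>0$.

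The set $\Omega$ is the cone on which all $\varphi_i$ vanish. If $q\in\Omega$, then $\langle\bar w,q\rangle=0$ by Lemma 3.5(d). The constraint $*$ then gives $\langle e,q\rangle\le0$. This proves (i).

For these data $y_n^i=z_n^i=\operatorname{prox}_{\rho_n^i\varphi_i}(x_n)$. A step with $\alpha_n=0$ and block $I(t)$ is thus a nonexpansive map
$$G=\beta\,\mathrm{Id}+(1-\beta)\sum_{i\in I(t)}\delta^i\operatorname{prox}_{\rho^i\varphi_i}.$$

Write $X(\theta)=X_{t+1}-\theta\nu_t$ for $\theta\in[0,1]$, and let $i\in I(t)$. By Lemma 3.5(b) and (c), the terms of $\varphi_i$ with index $*$ or $s<t$ have zero gradient at $X(\theta)$. The terms with $s>t$ have total gradient of norm at most $4\epsilon_{t+1}$. The term $t$, present only for $i=c(t)$, has gradient $-\epsilon_t\theta\|\nu_t\|^2\nu_t$.

Since $\operatorname{prox}_{\rho\varphi_i}=(\mathrm{Id}+\rho\nabla\varphi_i)^{-1}$ is nonexpansive, it maps $X(\theta)$ to within $4\bar\rho\epsilon_{t+1}$ of
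$$X\Big(\frac\theta{1+\rho\epsilon_t\|\nu_t\|^2}\Big)\ \text{ if }i=c(t),\qquad X(\theta)\ \text{ otherwise.}$$
Consequently $G(X(\theta))$ lies within $4\bar\rho\epsilon_{t+1}$ of a point $X(\theta')$, where
$$0\le\theta'\le(1-\omega_t)\theta,\qquad \omega_t=(1-\bar\beta)\,\underline\delta\,\frac{\underline\rho\,\epsilon_t\|\nu_t\|^2}{1+\underline\rho\,\epsilon_t\|\nu_t\|^2}.$$

Given $\epsilon_t$, choose $m_t$ with $(1-\omega_t)^{m_t}\le2^{-t-2}\eta$. Then choose $\epsilon_{t+1}$ so small that $4\bar\rho m_t\epsilon_{t+1}\le2^{-t-2}\eta$. The required walk spends $m_t$ steps at the $t$-th state of the walk in Lemma 3.5.

Now fix any admissible parameters. Let $x_n',u_n'$ be the iterates starting from $X_0$ with the same parameters, except that $\alpha_n$ is replaced by $0$. By nonexpansiveness, the errors above add up to at most $\eta$. Hence
$$\|x_n'-e\|\le2\eta,\qquad \|u_n'-e\|\le\frac{4\eta}{1-\bar\beta}.$$
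Since $B(e)=0$ and $\|u_n-u_n'\|\le\|x_n-x_n'\|$, Lemma 2.2 gives
$$\|x_{n+1}-x_{n+1}'\|\le(1-\tau\alpha_n)\|x_n-x_n'\|+\alpha_n\frac{4\mu L\eta}{1-\bar\beta}.$$
Iterating proves (3.7), provided that $3\eta+4\mu L\eta/(\tau(1-\bar\beta))\le\varepsilon$. $\square$

Estimate (3.7) holds for all admissible parameter sequences at once. It therefore also covers parameters chosen adaptively, with full knowledge of the problem and of the future schedule.

**Corollary 3.1.** *Let $\dim H_1=\infty$. Consider problems satisfying Assumption 3.1, and weights following fair walks in a protocol $\Gamma$, with parameters subject to (B1)–(B3). The following are equivalent.*

- (a) *$\Gamma$ has no trap.*
- (b) *The steering rule always gives norm convergence to $x^*$.*
- (c) *For each problem and each fair walk, some weights, starting point and parameters with $\sum\alpha_n=\infty$ give a weak cluster point in $\Omega$.*
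- (d) *With $\alpha_n\equiv0$, there is always a weak cluster point in $\Omega$.*

*Proof.* By Theorem 3.1, (a) implies (b) and (d). Clearly (b) implies (c). If $\Gamma$ has a trap, Theorem 3.2 with $\varepsilon=\frac12$ contradicts (c). With $x_0=z$, it also contradicts (d). $\square$

## 4. ILLUSTRATION

We first determine how many weights may violate (1.2) at each step.

**Corollary 4.1.** *Under Assumption 3.1 and (B1)–(B3), the steering rule gives norm convergence if at most two weights are below $\underline\delta$ at each step. For $N\le3$, this covers all fair weights. If $N\ge4$ and $\dim H_1=\infty$, the conclusion of Theorem 3.2 holds for a fair schedule with exactly three idle processors at each step.*

*Proof.* The first claim is Theorem 3.1 under (W2). The second follows because some weight is at least $1/N$.

For the third, allow all transitions between the four blocks $\{i\}\cup\{5,\dots,N\}$, $1\le i\le4$. Then $T=(1,2,3,4)$ and $R=(1,2,3)$ form a trap. $\square$

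Next, suppose that one processor holds the iterate, works for any finite number of steps, and passes the iterate along an edge of a strongly connected directed network.

**Corollary 4.2.** *This protocol has no trap if and only if every closed walk that visits at least three processors visits all of them. In particular, a one-way ring has no trap for any $N$, while every connected two-way network with $N\ge4$ has one.*

*Proof.* The blocks are singletons, so $TRR\cdots$ is free exactly when $R$ visits at least three processors. Strong connectivity supplies $T$. $\square$

Finally, consider projecting a point onto an intersection of convex sets, the type of problem tested numerically in [4].

**Corollary 4.3.** *For each $\varepsilon>0$, there are five closed convex cones $K_0,\dots,K_4\subset\ell^2$, a unit vector $e$ at distance $1$ from their intersection, and an order $i(n)$ using each cone infinitely often, such that*
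$$x_0=e,\qquad x_{n+1}=\alpha_ne+(1-\alpha_n)P_{K_{i(n)}}x_n$$
*satisfies $\sup_n\|x_n-e\|\le\varepsilon$ for every sequence $\{\alpha_n\}\subset[0,1]$.*

*In contrast, for at most four closed convex sets with a common point, every sequence of successive projections that uses each set infinitely often has a weak cluster point in the intersection.*

*Proof.* Apply Theorem 3.2 to the protocol in Corollary 4.1, with $N=4$, $B=\mathrm{Id}-e$, $\rho_n^i=1$, $\beta_n=\alpha_n=0$ and a small tolerance $\varepsilon'$. In $\ell^2\oplus\ell^2$, let
$$K_0=\ell^2\oplus\{0\},\qquad K_i=\{(x,y):\ y_t+\sqrt{\epsilon_t}\,\langle\nu_t,x\rangle\ge0\text{ whenever }c(t)=i\}.$$
The intersection of these cones is $\Omega\oplus\{0\}$. By (3.8),
$$P_{K_0}P_{K_i}(x,0)=(\operatorname{prox}_{\varphi_i}x,0).$$

Replace each proximal step by these two projections. The orbit of $e$ stays within $\varepsilon'$ of $e$ at even times. Each projection lowers the squared norm by the squared length of its step, so all steps have length at most $2\sqrt{\varepsilon'}$. The whole orbit thus stays within $\varepsilon''=\varepsilon'+2\sqrt{\varepsilon'}$ of $e$.

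By nonexpansiveness and induction, the sequence with arbitrary $\alpha_n$ stays within $\varepsilon''$ of this orbit. Choose $\varepsilon'$ so that $2\varepsilon''\le\varepsilon$.

For the last claim we may assume that there are exactly four sets, by adding copies of the whole space. Delete consecutive repetitions from the order. The iteration is then Algorithm 3.1 with $f_i=0$, $Q_j=H_2$ and $\alpha_n=\beta_n=0$.

In a round $(s,t]$, at most three sets are used on $(s,t)$. If three consecutive indices in $(s,t)$ are distinct, let $n$ be the start of the first such triple. Otherwise let $n=t$.

On $(s,n)$ the order alternates between at most two sets, and they contain the weak limit of $x_{s+1}$. If $n<t$, the weak limit of $x_n$ lies in all three sets used on $(s,t)$. The set used at time $t$ contains the weak limit of $x_t$. Two applications of Lemma 3.2(b) give (3.3), and the proof of Theorem 3.1(ii) applies. $\square$

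## 5. CONCLUSION

We have determined which finite-state protocols with unrestricted dwell times allow Algorithm 3.1 to be steered to the solution of (1.1) in infinite dimensions. Under Assumption 3.1 and (B1)–(B3), the contributions are as follows.

- (i) For protocols without traps, one explicit rule gives norm convergence for all fair schedules. It needs no bound on waiting times and no error bound.
- (ii) For protocols with a trap, a single problem and a single fair schedule defeat all non-summable steering sequences.
- (iii) Condition (1.2) of [4] may fail for two processors at every step, but in general not for three.
- (iv) An unrestricted product of projections onto five convex cones can remain forever in a small ball far from their intersection, and five is the least such number. We know of no published example of this kind.

The negative results concern Algorithm 3.1, in which every active processor takes a step with parameters bounded away from zero. They do not apply to methods that discard updates or reuse stored ones. We have also classified protocols rather than individual schedules, and an exact criterion for a single arbitrary schedule is left open.
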